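# POLESTAR: finite-sample FWER control and the minimax detection threshold for short causal rules

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** ALLSTAR searches for conjunctions of genomic alterations that affect a phenotype, and bounds the family-wise error rate (FWER) of its output by $\alpha$. That guarantee is silent about which rules will be found. Moreover, the underlying score rests on a normal approximation and is penalized separately in every stratum of the confounders.

**Results:** Consider $n$ i.i.d. patients, $d$ confounder strata and $N$ candidate rules. Let $\alpha\le 1/10$ and $L=\log(N/\alpha)$. We give a procedure whose FWER is at most $\alpha$ for every distribution and every $n$. With probability at least $1-\alpha$, it certifies every rule whose effect exceeds a universal constant times

$$\rho(\varepsilon)=\min\Big\{1,\ \sqrt{\frac{L}{\varepsilon n}}+\frac{d}{\varepsilon n\,\log(2+d/L)}\Big\},$$

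where $\varepsilon$ is the unknown overlap of that rule. For every interaction graph on $m$ alterations, rules of length at most $\ell\le 10\log m$, and $\varepsilon\le1/4$, no procedure with this FWER guarantee has a threshold of smaller order. If only causally admissible distributions are allowed, the threshold keeps the same order as long as $L\le(\varepsilon n)^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. The results are theoretical, and the constants are not optimized.

## 1 Introduction

Tumors carry many somatic alterations, so a search for combinations that influence a phenotype must examine many hypotheses. Budhathoki *et al.* (2021) formulated this kind of search as the discovery of causal rules. They scored each rule by a stratified estimate of its effect minus a confidence penalty. Simionato *et al.* (2024) added a Bonferroni correction and restricted the search to connected sets in an interaction graph. The main theorem on their algorithm, ALLSTAR, states that its FWER is at most $\alpha$.

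A bound on the FWER does not say how much data a discovery requires. The question is pressing when there are several confounders, because the number $d$ of strata grows exponentially with their number. For this reason, the breast cancer analysis of Simionato *et al.* (2024) adjusts for at most one of its seven confounders at a time.

The sharpest related results that we know concern a single treatment whose probability is bounded away from 0 and 1 by a fixed constant. Zeng *et al.* (2024) bounded the minimax mean squared error of its effect from below by a multiple of $1/n+d^2/(n\log n)^2$, for $d\lesssim n\log n$. Tan and Syrgkanis (2026) gave a matching estimator. Taking medians of that estimator over subsamples controls the FWER, but it multiplies the sample size by $L=\log(N/\alpha)$ and requires a known overlap bound for all rules. Inference under limited overlap has been studied by Rothe (2017), Armstrong and Kolesár (2021), and Lee and Weidner (2026), again for one treatment.

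We determine the detection threshold of the multiple testing problem itself, in the spirit of the family-wise separation rates of Fromont *et al.* (2016). We make three contributions.

- **A stronger guarantee (Theorem 1).** For every distribution, our procedure POLESTAR gives simultaneous finite-sample confidence intervals for all rules. The width of each interval adapts to the overlap of its rule. FWER control and a power guarantee both follow.
- **A matching lower bound (Theorem 2).** It holds on every interaction graph, for rules of length at most $10\log m$ and overlap $\varepsilon\le1/4$, although rules share alterations and are therefore dependent. No other multiplicity correction can improve the worst-case order.
- **The interaction between multiplicity and confounding.** When the FWER must be controlled for all distributions, the factor $\log n$ gained for a single treatment becomes $\log(2+d/L)$. It disappears as $\log N$ approaches $d$.

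Several ingredients come from earlier work. Polynomial estimators and moment-matching priors are due to the literature on large alphabets (Jiao *et al.* 2015, Wu and Yang 2016, 2019), and Hao and Orlitsky (2019) gave high-confidence versions. Lee and Weidner (2026) use one-sided polynomial weights to stay valid without overlap, with asymptotic inference. Our lower bound varies the mass of a stratum affinely with its treated mass, as Zeng *et al.* (2024) do. Its signed measure is a variant of that of Špalek (2008).

## 2 Materials and methods

### 2.1 Causal rules

We observe $n$ i.i.d. copies of $(Z,X,Y)$. Here $Z\in[d]$ is the joint value of the confounders, $X\in\{0,1\}^m$ records $m\ge2$ alterations, and $Y\in\{0,1\}$ indicates the phenotype of interest. Let $G$ be a graph on $[m]$. Each connected set $T$ with $1\le|T|\le\ell$ defines a rule $\sigma=\prod_{v\in T}X_v$. We write $\mathcal R$ for the family of these rules and $N=|\mathcal R|$.

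For a rule $\sigma$ and an arm $a\in\{0,1\}$, put

$$p_z=P(Z=z),\qquad \pi_{za}=P(\sigma=a\mid Z=z),\qquad \mu_{za}=P(Y=1\mid Z=z,\sigma=a).$$

The *effect* and the *overlap* of $\sigma$ are

$$e(\sigma)=\sum_z p_z(\mu_{z1}-\mu_{z0}),\qquad \varepsilon_\sigma=\min\{\pi_{za}:p_z>0,\ a\in\{0,1\}\}.$$

If a conditioning event has probability zero, $\mu_{za}$ may be any number in $[0,1]$. As in ALLSTAR, a *false positive* is a reported rule with $e(\sigma)\le0$, and the FWER is the probability of at least one false positive.

The effect has a causal meaning when the input is *admissible* (Budhathoki *et al.* 2021). This requires that $Y$ causes no alteration, that no alteration causes a confounder or another alteration, and that no hidden variable directly causes an alteration. In particular, a distribution is admissible if the $X_v$ are independent given $Z$, since it is generated by the edges $Z\to X_v$, $Z\to Y$ and $X_v\to Y$. The FWER is defined whether or not the input is admissible.

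Throughout, $0<\alpha\le1/10$, $L=\log(N/\alpha)$, and logarithms are natural. We write $\mathrm e$ for Euler's number. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal. The function $\rho$ is the one in the abstract, with $\rho(0)=1$.

### 2.2 Effect estimation from data

Fix a rule. Let $W_{za}$ count the patients with $Z=z$ and $\sigma=a$, and let $S_{za}$ count those among them with $Y=1$. Put $n_z=W_{z0}+W_{z1}$. The score of Budhathoki *et al.* (2021), with ALLSTAR's correction, is

$$\sum_z\frac{n_z+4}{n+4d}\Big[\frac{S_{z1}+1}{W_{z1}+2}-\frac{S_{z0}+1}{W_{z0}+2}-\frac{\lambda}{2\sqrt{W_{z1}+2}}-\frac{\lambda}{2\sqrt{W_{z0}+2}}\Big].\tag{1}$$

Here $\lambda$ is the standard normal quantile of order $1-\alpha/(2N)$, so $\lambda^2\asymp L$. A rule can be reported only if its score is positive. The next proposition shows the cost of adding the penalties over strata. All proofs are in the Supplemental Materials.

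**Proposition 1.** *Suppose that $\lambda\ge4$, that $Z$ is uniform, and that $\sigma$ is independent of $Z$ with $P(\sigma=1)=\varepsilon$. Let $\mu_{z1}=(1+\Delta)/2$ and $\mu_{z0}=(1-\Delta)/2$ for all $z$, with $\Delta>0$. If $\varepsilon n/d+3\le\lambda^2/(128\Delta^2)$, then the score (1) is positive with probability at most $3/8$.*

Thus, for $\lambda\ge 4$ and $\Delta\le1/8$, this score needs $n\gtrsim dL/(\varepsilon\Delta^2)$ patients to detect an effect $\Delta$.

## 3 POLESTAR: certifying causal rules with simultaneous intervals

POLESTAR replaces (1) by the lower end of a confidence interval. Set

$$t=L+4,\qquad K=\max\{1,\lfloor\tfrac16\log(d/t)\rfloor\},\qquad \bar q=9^{K-1}.$$

Let $\Lambda(x)=\sum_{j=0}^K\binom Kj(-x)^j/j!$ be the Laguerre polynomial of degree $K$. Define the numbers $q_j$ by

$$\big(\Lambda'(x)/K\big)^2=\sum_{j\ge0}q_j\,x^j/j!.$$

For a rule, put $U_{za}=W_{z,1-a}$ and $\bar Y_{za}=S_{za}/W_{za}$, with $0/0=0$. For each $\beta\in\mathcal B=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, define

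$$H_{za}=\min\{U_{za},\ \beta\max(W_{za},2K)\},\qquad \Omega_{za}=W_{za}+(1-q_{W_{za}})H_{za}.$$

The weight $\Omega_{za}$ lets the patients in one arm stand in for a capped number of patients in the other arm. The coefficients $q_j$ compensate for strata in which an arm is empty. Since $q_0=1$, an empty cell has weight zero. Next define

$$V_\beta=\sum_{z,a:\,W_{za}>0}\frac{\Omega_{za}^2}{W_{za}},\qquad g_\beta=n-\frac12\sum_{z,a}\Omega_{za},\qquad \Gamma_\beta=24\beta K\bar q\sqrt{dt},$$

$$\hat e_\beta=\frac1n\sum_z\Big[\Omega_{z1}\big(\bar Y_{z1}-\tfrac12\big)-\Omega_{z0}\big(\bar Y_{z0}-\tfrac12\big)\Big],$$

$$h_\beta=\frac1n\Big[g_\beta+\sqrt{tV_\beta/2}+\sqrt{2nt}+\Gamma_\beta\mathbf 1\{K\ge2\}\Big].$$

The half-width $h_\beta$ does not depend on the phenotypes. This is what allows us to select $\beta$ from the data.

> **Algorithm 1: POLESTAR**
>
> **Input:** the data, $d$, the graph $G$, the maximum length $\ell$, the level $\alpha$.
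>
> 1. Enumerate $\mathcal R$, and compute $t$, $K$ and the $q_j$.
> 2. For each $\sigma\in\mathcal R$, let $\hat\beta$ be the smallest minimizer of $h_\beta$ over $\mathcal B$.
> 3. Set $e^-(\sigma)=\max\{-1,\hat e_{\hat\beta}-h_{\hat\beta}\}$ and $e^+(\sigma)=\min\{1,\hat e_{\hat\beta}+h_{\hat\beta}\}$.
> 4. Return the rules with $e^-(\sigma)>0$, ranked by $e^-$.

The procedure is deterministic. Once the patients are grouped by stratum, each rule takes $O(n\ell+\min(n,d)\log n)$ arithmetic operations.

**Theorem 1.** *For every distribution of $(Z,X,Y)$ and every $n$, with probability at least $1-\alpha$, all $\sigma\in\mathcal R$ satisfy*

$$e^-(\sigma)\le e(\sigma)\le e^+(\sigma)\qquad\text{and}\qquad e^+(\sigma)-e^-(\sigma)\le C\rho(\varepsilon_\sigma).$$

*On this event, POLESTAR reports no false positive, and it reports every rule with $e(\sigma)>C\rho(\varepsilon_\sigma)$. In particular, its FWER is at most $\alpha$.*

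The theorem holds for any family of $N$ Boolean rules fixed in advance. Because the intervals are simultaneous, ALLSTAR's top-$k$ selection and clean-up step can be applied to the output without affecting the FWER. On the event of Theorem 1, the rule with the largest $e^-$ in any subfamily has effect at least the maximum of $e(\sigma)-C\rho(\varepsilon_\sigma)$ over that subfamily.

## 4 Theoretical evaluation

### 4.1 A matching lower bound

A *procedure* is any map, possibly randomized, from the sample to a subset of $\mathcal R$. It may depend on $G$, $\ell$, $d$, $\alpha$ and $\varepsilon$. In this section only rules with positive overlap are counted as false positives, which makes the lower bound stronger.

**Theorem 2.** *Let $G$ be any graph on $m\ge2$ vertices. Let $\ell\le10\log m$, $0<\varepsilon\le1/4$, and $n,d\ge1$.*

*(a) Suppose that a procedure has FWER at most $\alpha$ for every distribution. Then there are a distribution and a rule $\sigma\in\mathcal R$, with $\varepsilon_\sigma\ge\varepsilon$ and $e(\sigma)\ge c\rho(\varepsilon)$, such that $\sigma$ is reported with probability less than $1/2$.*

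*(b) Suppose only that the FWER is at most $\alpha$ for every admissible distribution. Then the same conclusion holds, for an admissible distribution, with $\rho(\varepsilon)$ replaced by*

$$\rho_0(\varepsilon)=\min\Big\{1,\ \sqrt{\frac L{\varepsilon n}}+\frac d{\varepsilon n\log(2+d/\log(1/\alpha))}\Big\}.$$

*If $L\le(\varepsilon n)^{1-\kappa}$ with $0<\kappa<1$, then $\rho_0(\varepsilon)\ge\kappa\rho(\varepsilon)/3$.*

Allowing propositions $X_v=0$ multiplies $N$ by at most $2^\ell$. Since $\ell\le10\log N$, this changes $L$ by a constant factor, so Theorem 2 also applies to that larger family.

### 4.2 Consequences

Theorems 1 and 2(a) give the sample complexity directly.

**Corollary 1.** *Let $\ell\le10\log m$, $\varepsilon\le1/4$ and $0<\Delta\le c$. Consider procedures that have FWER at most $\alpha$ for every distribution, and that report each rule of overlap at least $\varepsilon$ and effect at least $\Delta$ with probability at least $1/2$. The smallest $n$ for which one exists is of order*

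$$\frac L{\varepsilon\Delta^2}+\frac d{\varepsilon\Delta\log(2+d/L)}.$$

The table compares this with the earlier approaches.

| Method | Patients, up to constants | Conditions |
|---|---|---|
| Score (1) of ALLSTAR | at least $\dfrac{dL}{\varepsilon\Delta^2}$ | as in Proposition 1, with $\Delta\le 1/8$ |
| Tan and Syrgkanis (2026), with medians and Bonferroni | $\dfrac L{\Delta^2}+\dfrac{dL}{\Delta\log d}$ suffice | fixed, known overlap bound for all rules; constants depend on it |
| POLESTAR | $\dfrac L{\varepsilon\Delta^2}+\dfrac d{\varepsilon\Delta\log(2+d/L)}$ suffice | FWER control needs no overlap; optimal as in Corollary 1 |

When $L\le\sqrt d$, the costs of multiplicity and of confounding add. For much larger families they interact. For example, fix $\alpha$ and $\varepsilon$, and take $d=n$ and $\log N\asymp n/\log^3n$. A single effect can then be estimated to accuracy $1/\log n$. With one stratum, all $N$ rules can be tested at threshold $(\log n)^{-3/2}$. With both difficulties present, the optimal threshold in Theorem 2(a) is of order $1/\log\log n$.

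## 5 Conclusions

We strengthened ALLSTAR's FWER theorem to simultaneous finite-sample intervals with a power guarantee. For short rules and $\varepsilon\le 1/4$, we showed that the resulting threshold has the optimal order on every interaction graph.

Some limitations remain. The lower bound is proved for $\ell\le10\log m$. For admissible distributions alone, our bounds may differ when $L=(\varepsilon n)^{1-o(1)}$. The polynomial correction becomes active only when $d\ge \mathrm e^{12}t$. For smaller $d$, the gain over (1) comes from pooling the sampling error across strata. Finally, we evaluate all $N$ rules, and we have not studied pruning or run experiments.

## Supplemental Materials

We use the inequalities of Hoeffding and McDiarmid, symmetrization, and the data-processing inequality for the Kullback–Leibler divergence (see Boucheron *et al.* 2013). We also use Doob's $L^2$ maximal inequality.

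### S1 Proof of Proposition 1

Let $\hat p_z=(n_z+4)/(n+4d)$, and let $\Pi$ be the total penalty subtracted in (1). Given the counts $W_{za}$, the score has mean at most $\Delta-\Pi$. By Minkowski's inequality, its standard deviation is at most $\Pi/\lambda$. If $\Pi\ge2\Delta$, Chebyshev's inequality therefore bounds the conditional probability of a positive score by $4/\lambda^2\le1/4$.

By Jensen's inequality, $\Pi\ge\frac\lambda2\big(\sum_z\hat p_z(W_{z1}+2)\big)^{-1/2}$. Moreover,

$$\mathbb E\sum_z\hat p_z(W_{z1}+2)\le2+\varepsilon\,\frac{n^2/d+5n}{n+4d}\le\frac{\varepsilon n}d+3\le\frac{\lambda^2}{128\Delta^2}.$$

Markov's inequality gives $\Pi\ge2\Delta$ with probability at least $7/8$, and $1/8+1/4=3/8$. ∎

### S2 Proof of Theorem 1

**Lemma S1.** *We have $q_0=1$, $q_j=0$ for $j\ge2K-1$, and $|q_j|\le\bar q$. For $W\sim\mathrm{Poi}(x)$, the function $r(x)=\mathbb E\,q_W$ satisfies $r(x)\ge0$ and $x\,r(x)\le2/K$.*

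*Proof.* We have $-\Lambda'(x)/K=\sum_{j<K}\binom{K-1}j(-x)^j/(j+1)!$. This gives the first two claims, and also

$$|q_j|\le\sum_i\binom ji\binom{K-1}i\binom{K-1}{j-i}\le2^j\binom{2K-2}j\le3^{2K-2}.$$

By definition, $r(x)=\mathrm e^{-x}\Lambda'(x)^2/K^2\ge0$.

The Laguerre polynomial satisfies $(x\mathrm e^{-x}\Lambda')'=-K\mathrm e^{-x}\Lambda$ and $\int_0^\infty \mathrm e^{-x}\Lambda^2\,dx=1$ (Szegő 1975, Section 5.1). Integration by parts gives $\int_0^\infty x\mathrm e^{-x}\Lambda'^2\,dx=K$. The function $\Phi=\mathrm e^{-x}(K\Lambda^2+x\Lambda'^2)$ has $\Phi(0)=K$ and

$$\Phi'=\mathrm e^{-x}\big(-K\Lambda^2+(x-1)\Lambda'^2\big)\le x\mathrm e^{-x}\Lambda'^2.$$

Hence $K^2x\,r(x)\le\Phi(x)\le2K$. ∎

Fix a rule and write $\varepsilon=\varepsilon_\sigma$. For an arm $a$, a cap $\beta$ and a vector $u\in[0,1]^d$, define

$$E_a(u)=\sum_zu_z(U_{za}-H_{za}),\qquad D_a(u)=\sum_zu_zH_{za}q_{W_{za}},\qquad \Psi_a(u)=E_a(u)+D_a(u).$$

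Then $E_a(u)\ge0$ and $\Psi_a(u)=\sum_zu_z(n_z-\Omega_{za})$.

**Lemma S2.** *Fix $a$ and $u$. With probability at least $1-4\mathrm e^{-t}$, all $\beta\in\mathcal B$ satisfy*

$$-\Gamma_\beta/2\le D_a(u)\le\Gamma_\beta/2+2d/(\varepsilon K).$$

*The upper bound is read as infinite if $\varepsilon=0$.*

*Proof.* We drop the index $a$. Since $q_W=0$ for $W\ge2K$,

$$D(u)=\sum_{j=1}^{2K\beta}\sum_zf_{zj},\qquad f_{zj}=u_zq_{W_z}\mathbf 1\{U_z\ge j\}.$$

*Poisson model.* Let $\mathbb E^*$ refer to the model in which all counts are independent Poisson variables with their original means. With $x_z=np_z\pi_{za}$,

$$\mathbb E^*D(u)=\sum_zu_z\,r(x_z)\,\mathbb E^*\min(U_z,2K\beta).$$

Since $\mathbb E^*U_z\le np_z\le x_z/\varepsilon$, Lemma S1 shows that this lies in $[0,2d/(\varepsilon K)]$.

For $I\subseteq[d]$, let $M_I=\sup_{j\ge1}\big|\sum_{z\in I}(f_{zj}-\mathbb E^*f_{zj})\big|$. Symmetrize with independent signs, condition on the counts, and order the strata by decreasing $U_z$. The sums indexed by $j$ are then partial sums of a martingale with increments bounded by $\bar q$. Doob's inequality gives $\mathbb E^*M_I\le4\bar q\sqrt{|I|}$.

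Changing one stratum changes $M_I$ by at most $2\bar q$. By McDiarmid's inequality, in the Poisson model,

$$M_I\le\bar q\sqrt{|I|}\,(4+\sqrt{2t})\tag{2}$$

except with probability $\mathrm e^{-t}$.

*Return to a sample of size $n$.* Suppose that $I$ has total mass $\nu\le1/2$. Given the number $j$ of patients in $I$, the counts in $I$ have the same law in both models. Their likelihood ratio is therefore the ratio of the $\mathrm{Bin}(n,\nu)$ and $\mathrm{Poi}(n\nu)$ probabilities at $j$.

This ratio is at most $1/(1-\nu)\le2$, a known bound (see Dümbgen and Wellner 2020). Indeed, with the decreasing function $\phi(x)=\log\frac{1-x}{1-\nu}$, its logarithm is

$$\sum_{i=0}^{j-1}\phi(i/n)+n\log(1-\nu)+n\nu\le\phi(0)+n\int_0^\nu\phi+n\log(1-\nu)+n\nu=\phi(0).$$

So (2) fails with probability at most $2\mathrm e^{-t}$ in the original model.

Split $[d]$ at a median into one stratum and two sets of mass at most $1/2$ each. With probability at least $1-4\mathrm e^{-t}$, both sets satisfy (2). Since $t\ge4$, we then have

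$$M_{[d]}\le\bar q\big(\sqrt{2d}\,(4+\sqrt{2t})+2\big)\le6\bar q\sqrt{dt}.$$

It follows that $|D(u)-\mathbb E^*D(u)|\le12K\beta\bar q\sqrt{dt}=\Gamma_\beta/2$ for every $\beta$. ∎

**Lemma S3.** *Let $\varepsilon>0$, and fix $a$ and $\beta\ge4/\varepsilon$. With probability at least $1-\mathrm e^{-t}$, we have $E_a(\mathbf 1)\le\frac2\varepsilon(d\mathrm e^{-2K}+t)$.*

*Proof.* Put $\theta=\varepsilon/2$ and drop the index $a$. Since $\theta\beta\max(W_z,2K)\ge W_z+2K$,

$$\mathrm e^{\theta(U_z-H_z)}\le1+\mathrm e^{-2K}\mathrm e^{\theta U_z-W_z}.$$

Given the stratum sizes, the strata are independent, and

$$\mathbb E\,\mathrm e^{\theta U_z-W_z}\le\big((1-\varepsilon)\mathrm e^{\varepsilon/2}+\varepsilon/\mathrm e\big)^{n_z}\le(1-\varepsilon/2+\varepsilon/\mathrm e)^{n_z}\le1.$$

Hence $\mathbb E\,\mathrm e^{\theta E_a(\mathbf 1)}\le\exp(d\mathrm e^{-2K})$, and Markov's inequality finishes the proof. ∎

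*Proof of Theorem 1.* **Coverage.** Write $\mu_a=(\mu_{za})_z$, and define

$$A_\beta=\sum_z\big[\Omega_{z1}(\bar Y_{z1}-\mu_{z1})-\Omega_{z0}(\bar Y_{z0}-\mu_{z0})\big],\qquad B=\sum_zn_z(\mu_{z1}-\mu_{z0})-n\,e(\sigma).$$

Using $2g_\beta=\Psi_0(\mathbf 1)+\Psi_1(\mathbf 1)$, direct expansion gives

$$\begin{aligned}n(\hat e_\beta-e(\sigma))&=A_\beta+B+g_\beta-\Psi_1(\mu_1)-\Psi_0(\mathbf 1-\mu_0)\\&=A_\beta+B-g_\beta+\Psi_1(\mathbf 1-\mu_1)+\Psi_0(\mu_0).\end{aligned}\tag{3}$$

Given the stratum and arm of every patient, $\hat\beta$ and the weights are fixed, and the phenotypes are independent. Hoeffding's inequality gives $|A_{\hat\beta}|\le\sqrt{tV_{\hat\beta}/2}$ except with probability $2\mathrm e^{-t}$. It also gives $|B|\le\sqrt{2nt}$ except with probability $2\mathrm e^{-t}$.

Apply Lemma S2 to the four pairs $(a,\mu_a)$ and $(a,\mathbf 1-\mu_a)$. Except with probability $16\mathrm e^{-t}$, each $\Psi$ in (3) is at least $-\Gamma_\beta/2$, for all $\beta$. If $K=1$, each $\Psi$ is nonnegative, because all the $q_j$ are. The two lines of (3) now give $|\hat e_{\hat\beta}-e(\sigma)|\le h_{\hat\beta}$.

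**Width.** The interval has width at most 2. We may therefore assume $\varepsilon n\ge t$, since otherwise $\rho(\varepsilon)\gtrsim1$. Then $\mathcal B$ contains a $\beta$ with $4/\varepsilon\le\beta<8/\varepsilon$. As $h_{\hat\beta}\le h_\beta$, it suffices to bound $h_\beta$.

First we claim that

$$\Gamma_\beta\le12\beta(d/K+t).\tag{4}$$

For $K=1$, this follows from $2\sqrt{dt}\le d+t$. For $K\ge2$, it follows from $\sqrt{dt}\le d\mathrm e^{-3K}$ and $24K^29^{K-1}\mathrm e^{-3K}\le3$.

A cell with $W_{za}\ge2K$ has $0\le\Omega_{za}\le\min(n_z,2\beta W_{za})$. Every other cell has $|\Omega_{za}|\le6K\beta\bar q$. Hence $V_\beta\le4\beta n+72d(K\beta\bar q)^2$, and

$$\sqrt{tV_\beta/2}\le\sqrt{2\beta nt}+\Gamma_\beta/4.$$

Apply Lemma S3 to both arms, and use the four events from Lemma S2 with $D_a(\mathbf 1)=D_a(\mu_a)+D_a(\mathbf 1-\mu_a)$. Except with a further probability $2\mathrm e^{-t}$,

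$$g_\beta\le\frac2\varepsilon(d\mathrm e^{-2K}+t)+\Gamma_\beta+\frac{4d}{\varepsilon K}.$$

Together with (4), these bounds give

$$h_\beta\lesssim\sqrt{\frac t{\varepsilon n}}+\frac t{\varepsilon n}+\frac d{\varepsilon nK}.$$

The width bound follows from $t\le\varepsilon n$, $t\asymp L$ and $K\asymp\log(2+d/L)$.

The failure probability over all rules is at most $22N\mathrm e^{-t}=22\mathrm e^{-4}\alpha<\alpha$. The statements about the output follow from $e(\sigma)-C\rho(\varepsilon_\sigma)\le e^-(\sigma)\le e(\sigma)$. ∎

### S3 Proof of Theorem 2

We say that a procedure *misses* $\Delta$ if, under some distribution, a rule with overlap at least $\varepsilon$ and effect at least $\Delta$ is reported with probability less than $1/2$.

#### S3.1 Nearly disjoint rules in an arbitrary graph

A *$\gamma$-packing* consists of weights $\eta_v\in[0,1]$ on the vertices and rules $\sigma_1,\dots,\sigma_M\in\mathcal R$ whose vertex sets satisfy

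$$\eta(T_i)=1,\qquad\eta(T_i\cap T_j)\le\gamma\quad(i\ne j).$$

Here $\eta(T)=\sum_{v\in T}\eta_v$. We write $L_M=\log(M/\alpha)$.

The next lemma passes to a well-spread subfamily, an idea familiar from work on sunflowers (Alweiss *et al.* 2021). The weights let us keep a constant fraction of $\log N$.

**Lemma S4.** *If $0<\gamma\le1/10$ and $\ell\le10\log m$, there is a $\gamma$-packing with $\log M\ge(\gamma/40)\log N$.*

*Proof.* If $\log N\le4\ell/\gamma$, take the $m$ single-vertex rules and $\eta\equiv1$. Assume from now on that $\log N>4\ell/\gamma$.

Some size $s\le\ell$ is shared by at least $N/\ell$ rules. Under a random coloring of $[m]$ with $s$ colors, an $s$-set receives all colors with probability $s!/s^s\ge \mathrm e^{-s}$. So there is a coloring under which $N_s\ge N\mathrm e^{-2\ell}$ rules have exactly one vertex of each color. List each of these rules in color order, and form the prefix tree of the lists.

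We prune the tree from the leaves upwards. Suppose that $N_i$ nodes are retained at depth $i$. Let $\nu_j$ count the nodes at depth $i-1$ whose number of retained children lies in $[2^j,2^{j+1})$. Since $\sum_j\nu_j2^{j+1}\ge N_i$, some $j$ has $\nu_j4^j\ge N_i/4$. Retain these $N_{i-1}=\nu_j$ nodes, each with exactly $b_i=2^j$ of its retained children.

In the final tree, every node at depth $i-1$ has $b_i$ children. Since $N_0=1$, the product $b=\prod_ib_i$ satisfies $b^2\ge4^{-s}N_s$. Thus $\log b\ge\frac12\log N-2\ell>0$.

Give the vertices of color $i$ the weight $\log b_i/\log b$, so that every leaf has weight 1. A uniformly random leaf agrees with a fixed leaf on a given set $I$ of colors with probability at most $\prod_{i\in I}b_i^{-1}$. Their intersection therefore has weight above $\gamma$ with probability at most $2^\ell b^{-\gamma}$.

Every leaf has such an intersection with some member of a maximal packing of leaves. Hence $M\ge2^{-\ell}b^\gamma$, and

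$$\log M\ge\tfrac\gamma2\log N-(2\gamma+\log2)\ell\ge\tfrac\gamma4\log N.\qquad∎$$

**Lemma S5.** *Let $Q,P_1,\dots,P_M$ be laws of the input of a procedure. Suppose that:*

- *under $Q$, some $\sigma_i$ is reported with probability at most $3\alpha/2$;*
- *under each $P_i$, with probability at least $1/3$, the rule $\sigma_i$ is reported and no other $\sigma_j$ is.*

*Then $\max_i\mathrm{KL}(P_i\|Q)\ge c_0L_M$ for a universal $c_0\in(0,1]$.*

*Proof.* The $M$ events in the second condition are disjoint. One of them therefore has $Q$-probability at most $u=3\alpha/(2M)\le0.15$. By data processing, the corresponding divergence is at least $\mathrm{KL}(\mathrm{Ber}(1/3)\|\mathrm{Ber}(u))$.

The ratio of this quantity to $\log(1/u)$ is continuous and positive on $(0,0.15]$, and it tends to $1/3$ as $u\to0$. Finally, $\log(1/u)\ge L_M/2$. ∎

#### S3.2 The sampling term

**Lemma S6.** *Given a $1/10$-packing, every procedure with FWER at most $\alpha$ on admissible distributions misses $c\min\{1,\sqrt{L_M/(\varepsilon n)}\}$ on an admissible distribution.*

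*Proof.* Let $Z$ be constant, and let the $X_v$ be independent with $P(X_v=1)=\varepsilon^{\eta_v}$. Each $\sigma_i$ then has probability $\varepsilon$. For $\eta_v>0$, put

$$\chi_v=\frac{10\eta_v}{\varepsilon^{-\eta_v}-1}\le\frac{10}{\log(1/\varepsilon)}\le8.$$

Define $f_i(X)$ to be $1$ if $\sigma_i=1$, to be $-\chi_v$ if $v$ is the only vertex of $T_i$ with $X_v=0$, and to be $0$ otherwise. Then

$$\mathbb Ef_i=-9\varepsilon,\qquad\mathbb Ef_i^2\le81\varepsilon,\qquad\mathbb E[f_i\mid\sigma_j=1]=\varepsilon^x(1-10x),$$

where $x=\eta(T_i\setminus T_j)$. For $j\ne i$ we have $x\in[0.9,1]$. On this interval $\varepsilon^x(10x-1)$ is decreasing, because its logarithmic derivative is at most $-\log4+10/8<0$. Hence $\mathbb E[f_i\mid\sigma_j=1]\le\mathbb Ef_i$.

Let $\Delta\le1/16$. Under $Q$, let $Y$ be an independent fair coin. Under $P_i$, let $P(Y=1\mid X)=\frac12+\Delta f_i(X)$. All these distributions are admissible. All effects vanish under $Q$, while under $P_i$

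$$e(\sigma_i)=\Delta\,\frac{1+9\varepsilon}{1-\varepsilon}\ge\Delta,\qquad e(\sigma_j)\le0\quad(j\ne i).$$

If the procedure does not miss $\Delta$ on admissible distributions, Lemma S5 applies, since $1/2-\alpha\ge1/3$. Bounding the divergence for one patient by the $\chi^2$ divergence gives

$$c_0L_M\le4n\Delta^2\max_i\mathbb Ef_i^2\le324\,n\varepsilon\Delta^2.$$

This fails for $\Delta=c\min\{1,\sqrt{L_M/(\varepsilon n)}\}$ with $c$ small. ∎

#### S3.3 The confounding term

For an integer $J\ge3$, let $\mathcal T=\{0,2,3,5\}\cup\{1,4,9,\dots,J^2\}$. Define

$$\xi(0)=1,\qquad\xi(\tau)=-\prod_{\tau'\in\mathcal T\setminus\{0,\tau\}}\frac{\tau'}{\tau'-\tau}\quad(\tau\ne0).$$

**Lemma S7.** *The following hold.*

1. $\sum_\tau\xi(\tau)\tau^i=0$ *for* $0\le i\le J$.
2. $|\xi(\tau)|\le C(1+\tau)^{-3}$.
3. *For $a>0$,* $\displaystyle\sum_\tau\frac{\xi(\tau)}{1+a\tau}=F(a):=\prod_{\tau\ne0}\frac{a\tau}{1+a\tau}$.

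*The function $F$ is increasing, and $F(1/8)\ge \mathrm e^{-22}$.*

*Proof.* The sum $\sum_\tau\xi(\tau)f(\tau)$ is the error at $0$ of the Lagrange interpolation of $f$ on the nonzero nodes. This proves (1).

For $f(x)=1/(1+ax)$, the interpolation error is a constant times $\prod_{\tau\ne0}(x-\tau)/(1+ax)$. Multiplying by $1+ax$ and setting $x=-1/a$ determines the constant, and gives (3). Also $F(1/8)\ge\exp(-8\sum_{\tau\ne0}1/\tau)\ge \mathrm e^{-22}$.

For (2), let $\tau=i^2$ with $1\le i\le J$. The other nonzero squares contribute

$$\prod_{j\le J,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le2,$$

and the nodes $2,3,5$ contribute $O((1+\tau)^{-3})$. For $\tau\in\{2,3,5\}$, the product is bounded uniformly in $J$, because $\prod_jj^2/|j^2-\tau|$ converges. ∎

**Lemma S8.** *There are universal constants $\gamma\in(0,1/10]$ and $C_1$ with the following property. Suppose that a $\gamma$-packing is given, $n\ge8$ and $d\ge C_1L_M$. Then every procedure with FWER at most $\alpha$ for all distributions misses*

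$$c\min\Big\{1,\ \frac d{\varepsilon n\log(2+d/L_M)}\Big\}.$$

*If $M=1$ and $T_1=\{1\}$, the statement also holds within the class of admissible distributions.*

*Proof.* Put

$$J=\Big\lceil\log\frac d{c_0L_M}\Big\rceil,\qquad d'=d-1,\qquad p_*=\min\Big\{\frac1{d'},\frac1{48\varepsilon nJ}\Big\}.$$

We take $C_1$ large enough that $J\ge3$. We first build $d'$ random strata, with unnormalized masses.

**Step 1: one stratum.** A stratum has a parameter $\tau\in\mathcal T$ and mass $p_*(1+\varepsilon\tau)$. Each vertex $v$ is either active or inactive in the stratum, and has parameters $\tau_v\in\mathcal T$ and $s_v\in\{\pm1\}$. Put $\theta_v=\varepsilon\tau_v/(1+\varepsilon\tau_v)$.

For each patient, $Y$ is a fair coin, and an independent gate selects one of three cases.

- With probability $\varepsilon$, all $X_v=1$.
- With probability $3/4-\varepsilon$, all $X_v=0$.
- With probability $1/4$, the inactive $X_v$ equal 1. The active $X_v$ are independent given $Y$, and equal 1 with probability $\theta_v\mathbf 1\{2Y-1=s_v\}$.

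Every rule has probability between $\varepsilon$ and $1/2$ in the stratum. Let $\zeta(\sigma)$ be $1+\varepsilon\tau$ times the effect of $\sigma$ within the stratum. Then $|\zeta(\sigma)|\le1+\tau\le2J^2$.

Suppose that $\sigma$ has exactly one active vertex $v$, and that $\tau_v=\tau$. Its probability is $\pi=\varepsilon+\theta_v/8$, and its covariance with $Y$ is $s_v\theta_v/16$. Its effect in the stratum is therefore

$$\frac{s_v\theta_v}{16\pi(1-\pi)}=\frac{s_v}2\Big(\frac{1-\varepsilon}{1-\pi}-\frac\varepsilon\pi\Big).$$

With $a_1=\varepsilon+1/8$ and $a_0=\varepsilon(1-a_1)/(1-\varepsilon)$, this gives $\zeta(\sigma)=s_v\varphi(\tau)$, where

$$\varphi(\tau)=\frac{(1+\varepsilon\tau)^2}2\Big(\frac1{1+a_0\tau}-\frac1{1+a_1\tau}\Big).$$

The function $(1+\varepsilon\tau)^2/(1+a\tau)$ is an affine function of $\tau$ plus $(1-\varepsilon/a)^2/(1+a\tau)$. Since $a_0<a_1$ and $1/8\le a_1\le3/8$, Lemma S7 gives

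$$-\sum_\tau\xi(\tau)\varphi(\tau)=\frac1{128}\Big(\frac{F(a_1)}{a_1^2}-\frac{F(a_0)}{(1-a_1)^2}\Big)\ge F(a_1)\Big(\frac1{18}-\frac1{50}\Big)\ge\frac{\mathrm e^{-22}}{30}.\tag{5}$$

**Step 2: the priors.** Let $w(\tau)\propto(1+\tau)^{-2}$ and $w'(\tau)\propto(1+\tau)^{-1}$ be probability distributions on $\mathcal T$. Because $\sum_\tau(1+\tau)^{-1}\le3$, both normalizing constants lie in $[1,3]$, and $\mathbb E_w(1+\tau)\le3$. By Lemma S7, there is a universal $c_1\in(0,1]$ with $c_1|\xi(\tau)|\le w(\tau)w'(\tau)$.

Under the *null prior*, all parameters are independent:

- $\tau\sim w$ and $\tau_v\sim w'$;
- $s_v$ is uniform;
- $v$ is active with probability $1-\mathrm e^{-\eta_v}$.

*Prior $i$* makes one change. If $T_i$ has exactly one active vertex $v$, and $\tau_v=\tau$, then $s_v$ is drawn with mean $-c_1\xi(\tau)/(w(\tau)w'(\tau))$. Under every prior, the $d'$ strata are i.i.d.

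Reversing all the signs reverses every $\zeta(\sigma)$. So under the null prior each $\zeta(\sigma)$ has mean zero, even conditionally on the set of active vertices.

The probability that $T_i$ has exactly one active vertex is $\mathrm e^{-1}\sum_{v\in T_i}(\mathrm e^{\eta_v}-1)\ge \mathrm e^{-1}$. By (5), under prior $i$,

$$\mathbb E\,\zeta(\sigma_i)\ge\delta:=c_1\mathrm e^{-23}/30.$$

For $j\ne i$, the change can affect $\sigma_j$ only when $T_i\cap T_j$ contains an active vertex. This has probability at most $\gamma$. We fix $\gamma=\delta/24$, and obtain $\mathbb E\,\zeta(\sigma_j)\le3\gamma=\delta/8$.

**Step 3: the effects.** Add a last stratum of mass 1. In it, all $X_v$ equal one fair coin, and

$$P(Y=1\mid X)=\tfrac12-(2X_1-1)\,\delta d'p_*/4.$$

Divide all masses by their total $S\ge1$. Every rule now has overlap at least $\varepsilon$, and

$$e(\sigma)=\frac{p_*}S\Big(\sum_{z\le d'}\zeta_z(\sigma)-\frac{\delta d'}2\Big).$$

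Consider the $M$ sums $\sum_z\zeta_z(\sigma_j)$ and the sum $\sum_z(1+\varepsilon\tau_z)$, where $\tau_z$ is the mass parameter of stratum $z$. By Hoeffding's inequality, each deviates from its mean by $\delta d'/4$ in a given direction with probability at most $\exp(-\delta^2d'/(128J^4))$. Since $J=O(\log(d/L_M))$, a large enough $C_1$ ensures that

$$(M+1)\exp\big(-\delta^2d'/(128J^4)\big)\le\alpha/4.$$

Each of the following therefore holds with prior probability at least $1-\alpha/4$.

- Under the null prior, $e(\sigma_j)<0$ for all $j$.
- Under prior $i$, we have $S\le5$, $e(\sigma_j)<0$ for all $j\ne i$, and $e(\sigma_i)\ge\Delta:=\delta d'p_*/20$.

This $\Delta$ has the order stated in the lemma. Suppose, for a contradiction, that the procedure does not miss $\Delta$.

**Step 4: reduction to testing.** Draw the parameters from a prior. In each stratum, draw a Poisson number of patients with mean $2n$ times its unnormalized mass. Call the resulting laws of the data $Q$ and $P_i$.

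If there are at least $n$ patients, run the procedure on $n$ of them chosen at random. Given the parameters, these are i.i.d. from the normalized distribution. Otherwise report nothing. The latter case has conditional probability at most $\mathrm e^{-n/4}\le \mathrm e^{-2}$, by the Chernoff bound.

Under $Q$, some $\sigma_i$ is reported with probability at most $\alpha+\alpha/4$. Under $P_i$, the rule $\sigma_i$ is the only reported member of the packing with probability at least

$$(1-\alpha/4)(1-\mathrm e^{-2})(1/2-\alpha)>1/3.$$

By Lemma S5, some $i$ has $\mathrm{KL}(P_i\|Q)\ge c_0L_M$.

**Step 5: bounding the divergence.** The strata are independent under both laws, and the last stratum has the same law under both. We show that each other stratum contributes at most $4^{-J}$ to the divergence.

Reveal the active set and the gates, which can only increase the divergence. The active set has the same law under both priors. Given this set, the two laws agree unless $T_i$ has exactly one active vertex $v$, so assume that it does.

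The other alterations are generated from the gates and phenotypes, using parameters that are independent of $(\tau,\tau_v,s_v)$ and have the same law under both priors. They therefore add no divergence. It remains to compare the laws $P'$ and $Q'$ of the collection of triples $(\text{gate},Y,X_v)$ in the stratum.

The likelihood ratio of the two priors lies in $[0,2]$, and hence so does $dP'/dQ'$. Therefore

$$\mathrm{KL}(P'\|Q')\le\mathbb E_{Q'}(dP'/dQ'-1)^2\le\|P'-Q'\|_1.$$

Let $P_{\tau,s}$ be the law of the collection given $\tau_v=\tau$ and $s_v=s$. By construction,

$$P'-Q'=-\frac{c_1}2\sum_{\tau,s}s\,\xi(\tau)\,P_{\tau,s}.$$

The law of one patient is affine in $\theta_v$. When $\tau_v=\tau$, we have $(1+\varepsilon\tau)(1-\theta_v)=1$ and $(1+\varepsilon\tau)\theta_v=\varepsilon\tau$. So $P_{\tau,s}$ is the law of the union of two independent groups:

- $\mathrm{Poi}(2np_*)$ patients generated with $\theta_v=0$;
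- $\mathrm{Poi}(x\tau)$ patients generated with $\theta_v=1$, where $x=2\varepsilon np_*\le1/(24J)$.

Given the size of the second group, this law does not depend on $\tau$. Hence

$$\|P'-Q'\|_1\le c_1\sum_{j\ge0}\Big|\sum_\tau\xi(\tau)\,\mathrm e^{-x\tau}\frac{(x\tau)^j}{j!}\Big|.$$

Expand $\mathrm e^{-x\tau}$ as a power series. By Lemma S7, the terms of degree at most $J$ in $\tau$ vanish. Using $c_1\sum_\tau|\xi(\tau)|\le1$ and $\tau\le J^2$, we get

$$\|P'-Q'\|_1\le\sum_{k>J}\frac{(2xJ^2)^k}{k!}\le\sum_{k>J}\Big(\frac{\mathrm e}{12}\Big)^k\le4^{-J}.$$

It follows that $\mathrm{KL}(P_i\|Q)\le d'4^{-J}<c_0L_M$ for every $i$, which contradicts Step 4.

Finally, suppose that $M=1$ and $T_1=\{1\}$. The argument uses only $(Z,X_1,Y)$, so we may set every other alteration to zero. All the distributions involved are then admissible. ∎

#### S3.4 Completing the proof

Take the constant $\gamma$ of Lemma S8 and the packing of Lemma S4. Then $(\gamma/40)L\le L_M\le L$. Write

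$$\rho_1=\min\Big\{1,\sqrt{\frac L{\varepsilon n}}\Big\},\qquad\rho_2=\min\Big\{1,\frac d{\varepsilon n\log(2+d/L)}\Big\}.$$

We have $\rho(\varepsilon)\le2\max(\rho_1,\rho_2)$.

*Part (a).* By Lemma S6, the procedure misses $c\rho_1$. If $n<8$ or $d<C_1L_M$, then $\rho_2\lesssim\rho_1$, and we are done. Otherwise Lemma S8 shows that the procedure also misses $c\rho_2$.

*Part (b).* Lemma S6 again gives $c\rho_1$. For the second term, use Lemma S8 with $M=1$, $T_1=\{1\}$ and $\eta_1=1$, so that $L_M=\log(1/\alpha)$. As before, $\rho_1$ dominates up to a constant whenever that lemma does not apply.

It remains to compare $\rho_0$ with $\rho$ when $L\le(\varepsilon n)^{1-\kappa}$. If $d/(\varepsilon n)\le\sqrt{L/(\varepsilon n)}$, then $\rho\le3\rho_0$. Otherwise

$$d/L>\sqrt{\varepsilon n/L}\ge(\varepsilon n)^{\kappa/2}\ge L^{\kappa/2},$$

and therefore

$$\log\big(2+d/\log(1/\alpha)\big)\le\log(2+d/L)+\log L\le(1+2/\kappa)\log(2+d/L).$$

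In both cases, $\rho_0\ge\kappa\rho/3$. ∎
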